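# Robust Tolls for Boundedly Rational Travelers: A Demand Scaling Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

When travelers accept any route within an indifference band of the cheapest one, a toll induces a set of equilibria. A robust toll minimizes the travel time in the worst of them. We reduce this min-max problem, up to an explicit error, to the classical pricing problem at a larger demand. The rule is to design tolls for perfectly rational travelers and $1+\gamma$ times the actual demand, and then to divide these tolls by $1+\gamma$. In every static network with continuous monotone latencies, the mean travel time of each resulting equilibrium exceeds that of the design equilibrium by at most $1+1/\gamma$ times the mean band. This includes second-best pricing and multiple user classes.

For every $\gamma>0$, no choice of tolls guarantees a smaller factor in all multicommodity networks. Unless P = NP, no polynomial-time algorithm does so even in the networks that admit perfectly robust tolls. For polynomial latencies we obtain sharp bounds at the actual demand. For separable convex latencies and a multiplicative band $\theta$, suitable link tolls make every equilibrium at most as costly as the system optimum for $1+2\sqrt\theta+O(\theta)$ times the demand. This is best possible up to the $O(\theta)$ term.

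# Chapter 1. Introduction

A road authority that sets tolls has to predict how travelers will respond. The *Network Design Problem* (NDP) usually predicts a Wardrop equilibrium, or *perfectly rational user equilibrium* (PRUE), in which everybody takes a cheapest route. We call the resulting toll problem the *classical pricing problem*. If all links can be tolled, it is solved by marginal-cost pricing (Beckmann et al., 1956). If the tolls are restricted, it is the much-studied second-best problem.

### Bounded Rationality

In a *boundedly rational user equilibrium* (BRUE), travelers accept every route whose cost is within an indifference band of the minimum (Mahmassani and Chang, 1987). One toll vector then has many equilibria, and a cautious authority minimizes the travel time in the worst of them. This *robust pricing problem* was formulated by Lou et al. (2010), who solved it heuristically. Di et al. (2016) studied it for affine latencies by decomposing the equilibrium set into pieces.

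Our starting point is the parametric analysis of Eikenbroek (2016); see also Eikenbroek et al. (2018). That study aims to bring bounded rationality into the NDP for large networks. Its Example 4.2.2 shows that marginal-cost tolls can make the worst BRUE worse, and its Section 11.2 leaves the construction of robust tolls open. The difficulty is that even the evaluation of one toll vector is a maximization over a non-convex set.

The effect of the band in an untolled network is better understood. Bounds were given by Christodoulou et al. (2011), Kleer and Schäfer (2017) and Takalloo and Kwon (2020). Massicot and Langbort (2024) showed that the loss per unit of band is unbounded over networks. Cheng and Jiang (2026) determined the extreme ratios between approximate and exact equilibria for polynomial latencies. Li et al. (2026) obtained square-root error bounds for unconverged assignments. These bounds do not settle the pricing problem: if tolls are treated as part of the latencies, they control the sum of travel time and toll revenue, whereas the objective is travel time alone. Guo (2013) removes the non-uniqueness in another way, by a sequence of tolls in a day-to-day model.

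We draw two conclusions from this literature.

- We know of no toll rule whose worst-case travel time has a guarantee that is independent of the network.
- A rule for large networks should avoid both the enumeration of paths and the computation of a worst-case BRUE.

### Research Objective

> *Find a tolling rule whose performance is guaranteed for all boundedly rational equilibria, and determine the best guarantee that any rule can give.*

Our main result concerns the following rule. Take any tolls and a PRUE under these tolls for $1+\gamma$ times the actual demand. Call this the design equilibrium, and implement the tolls divided by $1+\gamma$. For continuous monotone latencies, every BRUE at the actual demand satisfies

$$
\text{mean travel time}\;\le\;\text{mean travel time of the design equilibrium}+\Big(1+\frac1\gamma\Big)\cdot\text{mean band}.
$$

The tolls do not depend on the bands, so the guarantee holds for all bands at once. We prove the following.

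1. *Reduction.* Suppose that admissible tolls remain admissible when scaled down. Then every solution of the classical problem at the larger demand gives a robust solution with the above guarantee (Theorem 3.2.1). With separable convex latencies and unrestricted link tolls, one convex program suffices.
2. *Optimality.* For every $\gamma$, the factor $1+1/\gamma$ cannot be lowered for multicommodity networks, even with path-specific tolls. Lowering it is NP-hard even where perfectly robust tolls exist (Theorem 4.1.1). With one commodity and link tolls, the factor is at least $1/\gamma$ (Theorem 4.2.1).
3. *Polynomial latencies of degree $b$.* The larger demand is not needed. Let $\theta$ be the ratio of the mean band to the optimal classical mean travel time. For small $\theta$, discounted optimal second-best tolls solve the robust problem within a factor $1+\sqrt{b\theta}+O_b(\theta)$ (Theorem 5.1.1). With unrestricted link tolls, the best possible guarantee is a loss of exactly $b$ mean bands per traveler (Theorem 5.2.1).
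4. *Multiplicative band $\theta$.* Roughgarden and Tardos (2002) showed that an untolled PRUE costs no more than the system optimum for twice the demand. For separable convex latencies, suitable link tolls give this conclusion for all equilibria with demand factor $1+2\sqrt\theta+O(\theta)$. The term $2\sqrt\theta$ is optimal. Ordinary first-best tolls achieve no factor below $2$, for any $\theta>0$ (Theorem 5.3.1).

### Approach

Eikenbroek (2016) uses the band as the parameter. We use the level of demand, and let the tolls grow in proportion to it. Along such a ray the tolls cancel from the equilibrium conditions.

Some ingredients have a history. Adding two variational inequalities is a standard step in sensitivity analysis (Dafermos and Nagurney, 1984). Monotonicity of untolled equilibrium costs in the demand goes back to Hall (1978). Comparison with a larger demand is due to Roughgarden and Tardos (2002); see also Correa et al. (2008). In revenue maximization without congestion, a proportional discount is a known protection against nearly optimizing buyers (Balcan et al., 2005; Madarász and Prat, 2017). Our contribution is the coupling of the discount to the demand, and the proof that the resulting guarantee is optimal.

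### Outline

Chapter 2 describes the model. Chapter 3 proves the guarantee, and Chapter 4 the lower bounds. Chapter 5 treats polynomial latencies and multiplicative bands. Chapter 6 concludes.

# Chapter 2. Formal Problem Description

## 2.1 Notation & Traffic Assignment Formulation

We consider a directed network with link set $E$; parallel links are allowed. Each commodity $k\in\mathcal K$ has a demand $d_k>0$, a band $\epsilon_k\ge0$ and a nonempty set $\mathcal P_k$ of simple paths from its origin to its destination. Several commodities may share an origin and a destination, and $\mathcal P$ is the disjoint union of the sets $\mathcal P_k$. In all our examples, $\mathcal P_k$ contains all simple paths.

Let $\Gamma$ and $\Lambda$ be the link-path and commodity-path incidence matrices. The feasible flows at *demand level* $t>0$ form the set

$$
\mathcal F_0(t)=\{(f,x)\mid x=\Gamma f,\ \Lambda f=td,\ f\ge0\}.
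$$

The actual demand has level $1$. Link latencies are denoted by $l(x)$, path travel times by $c(x)=\Gamma^Tl(x)$, and the total travel time by $s(x)=x^Tl(x)$.

**Assumption 1.** *Throughout, $l:\mathbb R_+^{|E|}\to\mathbb R_+^{|E|}$ is continuous and monotone: $(l(x)-l(x'))^T(x-x')\ge0$ for all $x,x'$.*

This allows asymmetric interactions between links. The next assumption is made only where we say so.

**Assumption 2.** *The latencies are separable, and each $l_e(x_e)$ is convex and non-decreasing.*

A *toll vector* is any $\tau\in\mathbb R^{|\mathcal P|}$, measured in units of time. This covers non-additive charges and commodity-specific values of time. By *link tolls* $y\in\mathbb R^{|E|}$ we mean the toll vector $\Gamma^Ty$, and we then write $y$ in place of $\tau$.

## 2.2 Boundedly Rational User Equilibrium

For a flow and a toll vector, let $\lambda_k=\min_{q\in\mathcal P_k}(c_q(x)+\tau_q)$.

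**Definition 2.2.1 (BRUE).** *A flow $(f,x)\in\mathcal F_0(t)$ is a BRUE at level $t$ under $\tau$ if, for all $k\in\mathcal K$ and $p\in\mathcal P_k$,*

$$
f_p>0\ \Rightarrow\ c_p(x)+\tau_p\le\lambda_k+\epsilon_k .
$$

*It is a PRUE if this holds with $\epsilon=0$.*

A PRUE exists because $l$ is continuous (Smith, 1979). Both equilibrium sets are compact. We define the *total band* and the *gap* of a feasible flow by

$$
\Delta=\sum_{k}d_k\epsilon_k,\qquad g=\sum_k\sum_{p\in\mathcal P_k}f_p\,\big(c_p(x)+\tau_p-\lambda_k\big).
$$

A PRUE has gap $0$, and a BRUE at level $t$ has gap at most $t\Delta$. Every flow $f'$ at level $t$ satisfies $(c(x)+\tau)^Tf'\ge t\sum_kd_k\lambda_k$. Hence a flow $(f,x)\in\mathcal F_0(t)$ with gap $g$ satisfies

$$
(c(x)+\tau)^T(f-f')\le g\qquad\text{for all }(f',x')\in\mathcal F_0(t). \tag{2.2.1}
$$

We also need one direction of the parametrization in Eikenbroek (2016, Lemma 8.1.1).

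**Lemma 2.2.1 (Di et al., 2013).** *If $0\le\rho_p\le\epsilon_k$ for all $k$ and $p\in\mathcal P_k$, then a PRUE under $\tau-\rho$ is a BRUE under $\tau$.*

*Proof.* If $p,q\in\mathcal P_k$ and $f_p>0$, then $c_p+\tau_p\le c_q+\tau_q-\rho_q+\rho_p\le c_q+\tau_q+\epsilon_k$. □

## 2.3 Pricing Problems

We compare demand levels by means of $s(x)/t$. After division by $\sum_kd_k$, the quantities $s(x)/t$ and $\Delta$ become the mean travel time and the mean band. For equilibria at level $t$ under $\tau$, put

$$
v(\tau,t)=\min_{\text{BRUE}}\frac{s(x)}t,\qquad u(\tau,t)=\min_{\text{PRUE}}\frac{s(x)}t,\qquad w(\tau,t)=\max_{\text{BRUE}}\frac{s(x)}t .
$$

Let $\mathcal T$ be a nonempty set of admissible toll vectors. We call it *closed under discounts* if $\kappa\tau\in\mathcal T$ whenever $\tau\in\mathcal T$ and $0\le\kappa\le1$. The usual second-best constraints $0\le y\le y^{\max}$ have this property. The optimistic, classical and robust pricing problems have the values

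$$
V(t)=\inf_{\tau\in\mathcal T}v(\tau,t),\qquad U(t)=\inf_{\tau\in\mathcal T}u(\tau,t),\qquad W(t)=\inf_{\tau\in\mathcal T}w(\tau,t).
$$

The system optimum has the value $S(t)=\min\{s(x)/t\mid (f,x)\in\mathcal F_0(t)\}$. Clearly $S\le V\le U\le W$.

The next lemma is the marginal-cost pricing principle, stated without differentiability.

**Lemma 2.3.1 (First-best tolls).** *Let Assumption 2 hold, and let $(\hat f,\hat x)$ be a system optimum at level $t$. There is a vector $m\ge l(\hat x)$ such that*

$$
s(x)\ge s(\hat x)+m^T(x-\hat x)\ \text{ for all }x\ge0,\qquad m^Tx\ge m^T\hat x\ \text{ for all }(f,x)\in\mathcal F_0(t).
$$

*In particular, $(\hat f,\hat x)$ is a PRUE under the link tolls $\hat y=m-l(\hat x)\ge0$.*

*Proof.* The function $s_e(z)=zl_e(z)$ is convex on $\mathbb R_+$. It stays convex if we extend it by $zl_e(0)$ for $z<0$. The optimality condition of convex programming gives a subgradient $m$ at $\hat x$ with both displayed properties. If $\hat x_e=0$, then $m_e=l_e(0)$. Otherwise, $0=s_e(0)\ge s_e(\hat x_e)-m_e\hat x_e$ gives $m_e\ge l_e(\hat x_e)$. Since $\hat x$ minimizes $m^Tx$, the flow $\hat f$ uses only paths that are cheapest for the link costs $m$. □

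## 2.4 Illustrative Example

First-best tolls can fail completely under an arbitrarily small band.

**Example 2.4.1.** One unit of demand with band $\epsilon\in(0,1)$ chooses between two links. With $\sigma=\epsilon/2$, let

$$
l_1(z)=\sigma z+\max\{0,z-1+\sigma\}/\sigma,\qquad l_2(z)=1+\sigma z .
$$

Both latencies are convex and strictly increasing. Sending $1-\sigma$ over link 1 and the rest over link 2 shows that

$$
tS(t)\le t-1+\sigma+\sigma t^2\qquad(t\ge1). \tag{2.4.1}
$$

At level $1$, the one-sided marginal costs show that $(1-\sigma,\sigma)$ is the system optimum. Its total travel time is at most $\epsilon$. Any tolls that make this flow a PRUE satisfy

$$
y_1-y_2=l_2(\sigma)-l_1(1-\sigma)\ge1-\sigma .
$$

Under such tolls the flow $(0,1)$ is a BRUE, because link 2 is then at most $2\sigma=\epsilon$ more expensive than link 1. Its total travel time exceeds $1$.

## 2.5 Synthesis

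The classical optimum can have a very poor worst case. Selecting a different first-best toll does not help, so a robust rule must leave the set of first-best tolls.

# Chapter 3. A Demand Scaling Approach

## 3.1 Comparing Two Demand Levels

**Theorem 3.1.1 (Scaling inequality).** *Let $0<\kappa<1$. Let $(\hat f,\hat x)\in\mathcal F_0(\hat t)$ have gap $\hat g$ under a toll vector $\hat\tau$. Let $(f,x)\in\mathcal F_0(\kappa\hat t)$ have gap $g$ under $\kappa\hat\tau$. Then*

$$
s(x)\le\kappa\,s(\hat x)+\frac{g+\kappa^2\hat g}{1-\kappa}. \tag{3.1.1}
$$

*Proof.* The flow $\kappa\hat f$ is feasible at level $\kappa\hat t$, and $f/\kappa$ is feasible at level $\hat t$. By (2.2.1),

$$
(c(x)+\kappa\hat\tau)^T(f-\kappa\hat f)\le g,\qquad (c(\hat x)+\hat\tau)^T(\hat f-f/\kappa)\le\hat g .
$$

Multiply the second inequality by $\kappa^2$ and add it to the first. The tolls cancel, and we obtain

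$$
(l(x)-\kappa l(\hat x))^T(x-\kappa\hat x)\le g+\kappa^2\hat g .
$$

Expanding both sides verifies the identity

$$
(l(x)-\kappa l(\hat x))^T(x-\kappa\hat x)=\kappa\,(l(x)-l(\hat x))^T(x-\hat x)+(1-\kappa)\big(s(x)-\kappa s(\hat x)\big).
$$

The first term on the right is non-negative by Assumption 1. Division by $1-\kappa$ gives (3.1.1). □

Now put $\kappa=1/(1+\gamma)$ and $t=\kappa\hat t$. Dividing (3.1.1) by $t$ gives

$$
\frac{s(x)}t\le\frac{s(\hat x)}{\hat t}+\Big(1+\frac1\gamma\Big)\frac gt+\frac1\gamma\cdot\frac{\hat g}{\hat t}. \tag{3.1.2}
$$

A first consequence is that two ordinary assignments enclose the whole performance range of a given policy.

**Corollary 3.1.1 (Best- and worst-case BRUE).** *For every toll vector $\tau$ and all $\gamma>0$,*

$$
u\Big(\frac{\tau}{1+\gamma},\frac1{1+\gamma}\Big)-\frac\Delta\gamma\;\le\; v(\tau,1)\;\le\; w(\tau,1)\;\le\; u\big((1+\gamma)\tau,1+\gamma\big)+\Big(1+\frac1\gamma\Big)\Delta .
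$$

*Proof.* For the upper bound, apply (3.1.2) to a BRUE at level $t=1$ and a PRUE at level $\hat t=1+\gamma$. Then $g\le\Delta$ and $\hat g=0$. For the lower bound, apply it to a PRUE at level $t=1/(1+\gamma)$ and a BRUE at level $\hat t=1$. Then $g=0$ and $\hat g\le\Delta$. □

## 3.2 The Robust Pricing Problem

**Scaling Algorithm**

*Step 1.* Choose a margin $\gamma>0$.

*Step 2.* Solve the classical pricing problem, exactly or approximately, at level $(1+\gamma)t$. Let $\hat\tau\in\mathcal T$ be the result.

*Step 3.* Implement $\tau=\hat\tau/(1+\gamma)$ at level $t$.

**Theorem 3.2.1 (Main theorem).** *Let Assumption 1 hold, and let $\mathcal T$ be closed under discounts. The output $\tau$ of the Scaling Algorithm is admissible, and for every vector of bands,*

$$
w(\tau,t)\le u\big(\hat\tau,(1+\gamma)t\big)+\Big(1+\frac1\gamma\Big)\Delta . \tag{3.2.1}
$$

*Moreover, for all $t,\gamma>0$,*

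$$
U(t)\le W(t)\le U\big((1+\gamma)t\big)+\Big(1+\frac1\gamma\Big)\Delta,
\qquad
W(t)\le V\big((1+\gamma)t\big)+\Big(1+\frac2\gamma\Big)\Delta .
$$

*Proof.* Admissibility holds because $\mathcal T$ is closed under discounts. Apply (3.1.2) to a worst BRUE under $\tau$, for which $g/t\le\Delta$, and to a best PRUE under $\hat\tau$, for which $\hat g=0$. This proves (3.2.1). If we use a best BRUE under $\hat\tau$ instead, then $\hat g/\hat t\le\Delta$, and we obtain

$$
w(\tau,t)\le v(\hat\tau,(1+\gamma)t)+(1+2/\gamma)\Delta .
$$

Both inequalities hold for every $\hat\tau\in\mathcal T$. Taking infima proves the upper bounds on $W(t)$. □

Thus the optimistic, classical and robust problems agree up to a demand margin and a multiple of the band. If all links can be tolled, Step 2 is a convex program.

**Corollary 3.2.1 (Unrestricted link tolls).** *Let Assumption 2 hold, and let $\hat y$ be the first-best tolls of Lemma 2.3.1 at level $1+\gamma$. Then*

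$$
w\Big(\frac{\hat y}{1+\gamma},1\Big)\le S(1+\gamma)+\Big(1+\frac1\gamma\Big)\Delta . \tag{3.2.2}
$$

*Proof.* By Lemma 2.3.1, $u(\hat y,1+\gamma)=S(1+\gamma)$. Apply (3.2.1). □

If all paths are allowed, the program can be written in node-link form, so no paths are enumerated. For piecewise affine latencies with rational data it is a convex quadratic program, which is solvable in polynomial time.

In Example 2.4.1, take $\gamma=\sqrt\epsilon$. By (2.4.1) and (3.2.2), every BRUE has total travel time at most $2\sqrt\epsilon+\frac52\epsilon$. Under any first-best toll, the worst case exceeded $1$.

The benchmark in Theorem 3.2.1 lies at a larger demand. On average over demand levels, the rule is also close to the robust optimum at the same demand.

**Corollary 3.2.2 (Average over demand levels).** *Let $\mathcal T$ be closed under discounts, and let $\Delta>0$ and $U(2)>0$. Put $n=\lceil\sqrt{U(2)/\Delta}\,\rceil$, $\gamma=2^{1/n}-1$ and $t_j=2^{j/n}$. Let $\tau_j$ be the output of the Scaling Algorithm at level $t_j$, with an optimal solution in Step 2. Then*

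$$
\frac1n\sum_{j=0}^{n-1}\big(w(\tau_j,t_j)-W(t_j)\big)\le\frac52\Big(\sqrt{U(2)\Delta}+\Delta\Big).
$$

*Proof.* By (3.2.1) and $W\ge U$, the $j$-th term is at most $U(t_{j+1})-U(t_j)+(1+1/\gamma)\Delta$. The sum telescopes, and $1/\gamma\le n/\ln2$. So the average is at most $U(2)/n+(1+n/\ln2)\Delta$. Now substitute $n$ and use $1+1/\ln2<5/2$. □

**Remark 3.2.1.** Theorem 3.1.1 uses only the gaps. It therefore covers bands that differ between individuals or depend on the traffic state, with $\Delta$ replaced by the sum of the realized bands. The term $\hat g$ accounts for a design assignment that has not converged. Other NDP decisions, such as capacities, can be taken in Step 2 and left unchanged in Step 3, since (3.2.1) holds for each fixed network.

## 3.3 Synthesis

A classical solution at a larger demand becomes a robust solution after one division. The additive error depends only on the margin and the total band.

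# Chapter 4. Lower Bounds

An authority could exploit the structure of its network, for instance by using prohibitive tolls to leave each commodity a single acceptable route. We show that no such method improves (3.2.2) in general.

## 4.1 The Exact Factor

**Theorem 4.1.1 (The factor $1+1/\gamma$ is optimal).** *Fix $\gamma>0$ and $0<C<1+1/\gamma$. Consider acyclic multicommodity networks with piecewise affine latencies that satisfy Assumption 2.*

*(i) There is such a network in which $w(\tau,1)>S(1+\gamma)+C\Delta$ for every $\tau\in\mathbb R^{|\mathcal P|}$.*

*(ii) Suppose that a polynomial-time algorithm finds link tolls $y$ with $w(y,1)\le S(1+\gamma)+C\Delta$ whenever $S(1+\gamma)=0$ and some link tolls $y'\ge0$ have $w(y',1)=0$. Then P = NP.*

*Proof.* Choose a rational $\delta\in(0,1)$ with $\delta>\gamma/(1+\gamma)$ and $C\delta<1$. Then choose an integer $N\ge3$ and a rational $\mu>0$ with

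$$
(1+\gamma)\Big(1-\delta+\frac\delta N+\mu\Big)\le1,\qquad C(\delta+\mu)<1. \tag{4.1.1}
$$

These numbers depend only on $\gamma$ and $C$.

*Construction.* Let $H$ be a graph with vertices $1,\dots,n$ and $h\ge1$ edges, and put $\nu=\mu/(Nh)$. Take nodes $o_0,\dots,o_n$. For every vertex $i$ and every color $a\in\{1,\dots,N\}$, take a link $e_{ia}$ with two new end nodes. We call it a *road* and give it the latency $\max\{0,z-1\}/\nu$.

All other links are *connectors* with latency $0$. There are connectors from $o_{i-1}$ to the tail of $e_{ia}$ and from the head of $e_{ia}$ to $o_i$. We use three types of commodities.

- Each road has a *local* commodity from its tail to its head, with demand $1-\delta$ and band $0$.
- One *through* commodity travels from $o_0$ to $o_n$, with demand $\delta$ and band $1$.
- Each edge $\{i,j\}$ of $H$ and each color $a$ has a *guard* commodity, with demand $\nu$ and band $1$. It has a new origin, with connectors to the tails of $e_{ia}$ and $e_{ja}$. It has a new destination, with connectors from the heads of these two roads.

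The network is acyclic, and each local commodity has one path. The paths of the through commodity correspond to the maps $\chi:\{1,\dots,n\}\to\{1,\dots,N\}$, where the path of $\chi$ uses the roads $e_{i\chi(i)}$. Every path of a guard contains at least one of its two roads.

We have $\Delta=\delta+\mu$, so $C\Delta<1$. If the through commodity is split evenly over the colors, then by (4.1.1) no road carries more than $1$ at level $1+\gamma$. Hence $S(1+\gamma)=0$.

*Claim 1. If $H$ has a proper $N$-coloring $\chi$, then some link tolls $y'\ge0$ have $w(y',1)=0$.*

At level $1$ a road carries at most $1+\mu$, so every path takes time at most $n\mu/\nu$. Let $M=n\mu/\nu+2$. Put toll $M$ on the connector from $o_{i-1}$ to $e_{ia}$ whenever $a\ne\chi(i)$. For the guard of $\{i,j\}$ and $a$, select an end vertex whose color is not $a$, say $i$. Put toll $M$ on the two connectors of this guard at $e_{ja}$.

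Every commodity now has exactly one toll-free path. Any other path is more expensive by more than $1$, so a BRUE uses only the toll-free paths. The roads $e_{i\chi(i)}$ then carry exactly $1$, and the other roads carry at most $1-\delta+\mu\le1$. All latencies are $0$.

*Claim 2. Let $\tau$ be any toll vector with $w(\tau,1)<1$. Then every minimum-toll path of the through commodity corresponds to a proper coloring.*

Choose a minimum-toll path $p_k$ for each commodity, using the given path for the through commodity. Let $\chi$ be the corresponding map. Put $\rho_{p_k}=\epsilon_k$, and $\rho_p=0$ on all other paths. Let $(f,x)$ be a PRUE at level $1$ under $\tau-\rho$. By Lemma 2.2.1 it is a BRUE under $\tau$, so $s(x)<1$.

A link with positive latency carries more than $1$. Therefore $\sum_el_e(x_e)\le s(x)<1$, and every path takes time less than $1$. For a commodity with band $1$ and any of its paths $q\ne p_k$, it follows that

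$$
c_{p_k}(x)+\tau_{p_k}-1<\tau_{p_k}\le c_q(x)+\tau_q .
$$

So every commodity travels entirely on $p_k$.

Suppose that $\chi(i)=\chi(j)=a$ for an edge $\{i,j\}$. Then $e_{ia}$ and $e_{ja}$ each carry one unit of local and through traffic, and the guard adds $\nu$ to at least one of them. This road has latency at least $1$, which contradicts $s(x)<1$.

*Conclusion.* For (i), let $H$ be the complete graph on $N+1$ vertices. By Claim 2, every $\tau$ has $w(\tau,1)\ge1>S(1+\gamma)+C\Delta$.

For (ii), recall that $N$-colorability is NP-complete for fixed $N\ge3$ (Garey and Johnson, 1979). Given $H$, build the network and run the algorithm up to its time bound. If it returns tolls $y$, compute a minimum-toll path from $o_0$ to $o_n$ in the acyclic network. Accept if this path gives a proper coloring, and reject in all other cases. If $H$ is colorable, then Claim 1 shows that the algorithm must return tolls with $w(y,1)\le C\Delta<1$, and by Claim 2 we accept. Otherwise we cannot accept. □

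## 4.2 A Single Commodity

The previous network has commodities with different bands. We now show that almost the same factor is needed for one homogeneous population.

The *chain* of length $n$ consists of $n$ stages in series and carries one unit of demand. Each stage has two parallel links: a fast link with latency $\max\{0,nz-n+1\}$ and a slow link with latency $1$. Sending $1-1/n$ over every fast link shows that

$$
tS(t)\le n(t-1)+1\qquad(t\ge1). \tag{4.2.1}
$$

**Lemma 4.2.1.** *For any link tolls and any band $\epsilon>0$, the chain has a BRUE at level $1$ with*

$$
s(x)\ge2\sqrt{n\epsilon}-\epsilon-1 .
$$

*If the tolls are non-negative, every path used in this BRUE has travel time plus toll at least $n$.*

*Proof.* Let $\pi_i$ be the toll on the fast link of stage $i$ minus the toll on its slow link. We describe two states of each stage.

First let $0\le\pi_i\le1$, and put $\eta_i=1-\pi_i$. In the *balanced* state, the fast link carries $1-\pi_i/n$ and has latency $\eta_i$. Both links are equally expensive, and the stage contributes at least $\eta_i$ to $s$. In the *shifted* state, all flow takes the slow link. This link is then $\eta_i$ more expensive than the fast one, and the stage contributes $1$.

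If $\pi_i<0$, put all flow on the fast link. If $\pi_i>1$, put all flow on the slow link. In both cases the used link is cheapest, and the stage contributes $1$. We let this flow serve as both states and put $\eta_i=1$.

Number the stages so that $\eta_1\le\dots\le\eta_n$. Let $j\ge0$ be maximal with $\eta_1+\dots+\eta_j\le\epsilon$. Shift the first $j$ stages and balance the others. Since costs add over stages, any path decomposition of this flow is a BRUE.

If $j=n$, then $s(x)=n\ge2\sqrt{n\epsilon}-\epsilon$. Otherwise $\eta_{j+1}>\epsilon/(j+1)$, and

$$
s(x)\ge j+\frac{(n-j)\epsilon}{j+1}=(j+1)+\frac{(n+1)\epsilon}{j+1}-\epsilon-1\ge2\sqrt{n\epsilon}-\epsilon-1 .
$$

Finally, each used link either has latency $1$ or is as expensive as the slow link of its stage. This proves the last statement. □

**Theorem 4.2.1 (One commodity).** *For all $\gamma>0$ and $C<1/\gamma$, there are a chain and a band such that $w(y,1)>S(1+\gamma)+C\Delta$ for all link tolls $y$.*

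*Proof.* Put $\delta=\gamma/(1+\gamma)$ and $\Delta=\epsilon=n\delta^2$. By (4.2.1), $S(1+\gamma)\le n\delta+1$. Lemma 4.2.1 gives

$$
w(y,1)-S(1+\gamma)\ge n\delta(1-\delta)-2=\Delta/\gamma-2 .
$$

This exceeds $C\Delta$ for large $n$. □

**Remark 4.2.1 (Strictly increasing latencies).** Theorems 4.1.1(i) and 4.2.1 remain true for the strictly increasing convex latencies of Eikenbroek (2016). Add $\sigma x_e$ to each latency and $\sigma|E|\sum_kd_k$ to each band. Every BRUE at level $1$ remains a BRUE, and its travel time does not decrease. The quantities $S(1+\gamma)$ and $\Delta$ increase by $O(\sigma)$. Both proofs leave a positive margin that is independent of the tolls, so the inequalities persist for small $\sigma>0$.

## 4.3 Synthesis

The Scaling Algorithm has the best possible factor for every margin. Where better tolls exist, finding them is NP-hard.

# Chapter 5. Polynomial Latencies and Multiplicative Bands

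In Sections 5.1 and 5.2, the latencies are separable polynomials with non-negative coefficients and degree at most $b\ge1$. The BPR function has $b=4$. All flows in these two sections are at level $1$.

## 5.1 Second-Best Tolls

For polynomials a discount alone suffices.

**Theorem 5.1.1 (Discounted tolls).** *Let $(\hat f,\hat x)$ be a PRUE under any toll vector $\hat\tau$. Let $r>1$ satisfy*

$$
r^b\le b+1,\qquad \Delta\le(r^b-1)\Big(1-\frac1r\Big)s(\hat x),
$$

*and put $\kappa=(b+1-r^b)/(br)$. Then $0\le\kappa<1$ and*

$$
w(\kappa\hat\tau,1)\le r^b\,s(\hat x).
$$

*For every $r>1$ with $r^b\le b+1$, equality holds in some network.*

*Proof.* Put $\alpha=\big((b-1)r^b+1\big)/(br^{b+1})$, so that $0<\alpha<1$. For $\xi>0$ and $j=0,\dots,b$, let

$$
h_j(\xi)=\xi^j\Big(\alpha-\frac1\xi\Big)+\frac1\xi .
$$

The derivative $h_b'(\xi)$ has the sign of $b\alpha\xi-(b-1)-\xi^{-b}$. This expression is increasing and vanishes at $r$. Hence $h_b\ge h_b(r)=\kappa$. In particular $0\le\kappa\le h_b(1)=\alpha<1$.

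The function $h_0$ is the constant $\alpha$. Since $\xi^j$ lies between $1$ and $\xi^b$, the value $h_j(\xi)$ lies between $h_0(\xi)$ and $h_b(\xi)$. So $h_j\ge\kappa$ for all $j$. Substituting $\xi=x_e/\hat x_e$ and multiplying by $x_e\hat x_e^{\,j}$ gives

$$
\alpha x_e^{j+1}-x_e^j\hat x_e-\kappa\hat x_e^{\,j}x_e+\hat x_e^{\,j+1}\ge0 .
$$

By continuity this also holds if one of the flows is zero. Summing with the coefficients of the latencies, we find for all $x\ge0$ that

$$
l(x)^T\hat x+\kappa\,l(\hat x)^Tx\le\alpha s(x)+s(\hat x). \tag{5.1.1}
$$

Let $(f,x)$ be a BRUE under $\kappa\hat\tau$. By (2.2.1),

$$
(c(x)+\kappa\hat\tau)^T(f-\hat f)\le\Delta,\qquad \kappa\,(c(\hat x)+\hat\tau)^T(\hat f-f)\le0 .
$$

Adding these inequalities gives $(l(x)-\kappa l(\hat x))^T(x-\hat x)\le\Delta$. Together with (5.1.1), this yields

$$
(1-\alpha)s(x)\le(1-\kappa)s(\hat x)+\Delta\le\Big(r^b-r^{b-1}+\frac1r-\kappa\Big)s(\hat x)=(1-\alpha)r^bs(\hat x).
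$$

The last equality uses $\kappa=h_b(r)$.

For equality, take $\hat\tau=0$ and a link with latency $z^b$ that carries a local commodity of demand $1$ and band $0$. A second commodity has demand $r-1$ and band $r^b-1$. It chooses between this link and a private bypass with latency $1$. In the PRUE it takes the bypass, so $s(\hat x)=r$, and the condition on $\Delta$ holds with equality. The flow in which it takes the link is a BRUE with total travel time $r^{b+1}$. □

Suppose that $\mathcal T$ is closed under discounts and that $(\hat\tau,\hat x)$ solves the classical problem with $U(1)>0$. Then $\kappa\hat\tau$ is admissible, and

$$
w(\kappa\hat\tau,1)\le r^bU(1)\le r^bW(1).
$$

Put $\theta=\Delta/U(1)$. If $0<\theta\le b\big(1-(b+1)^{-1/b}\big)$, we may take $r$ as the solution of $(r^b-1)(1-1/r)=\theta$. For the BPR function this covers all positive $\theta\le1.32$. As $\theta\to0$,

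$$
r^b=1+\sqrt{b\theta}+O_b(\theta),\qquad \kappa=1-2\sqrt{\theta/b}+O_b(\theta).
$$

Cheng and Jiang (2026) found the same leading term for untolled networks with a multiplicative band, also by weighting the two equilibrium conditions differently. Theorem 5.1.1 extends it to every pricing scheme by using the ratio of the weights as the discount.

## 5.2 Unrestricted Link Tolls

If every link can be tolled, the square root disappears.

**Theorem 5.2.1 (Linear loss).** *Let $\hat x$ be a system optimum, and let $y_e=\hat x_el_e'(\hat x_e)$. Then $w(y,1)\le S(1)+b\Delta$. For every $C<b$, there is a single-commodity network in which $w(y',1)>S(1)+C\Delta$ for all link tolls $y'$.*

*Proof.* Let $(f,x)$ be a BRUE under $y$. The system optimum is a PRUE under $y$, so (2.2.1) gives

$$
(l(x)+y)^T(x-\hat x)\le\Delta,\qquad (l(\hat x)+y)^T(x-\hat x)\ge0 .
$$

Hence $(l(x)-l(\hat x))^T(x-\hat x)\le\Delta$. Furthermore,

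$$
s(x)-s(\hat x)=(l(x)+y)^T(x-\hat x)+\sum_e\hat x_e\Big[l_e(x_e)-l_e(\hat x_e)-l_e'(\hat x_e)(x_e-\hat x_e)\Big]. \tag{5.2.1}
$$

For $1\le j\le b$ and $\xi\ge0$,

$$
\xi^j-1-j(\xi-1)=\sum_{i=1}^{j-1}(\xi-1)(\xi^i-1)\le(b-1)(\xi-1)(\xi^j-1).
$$

Apply this to each monomial with $\xi=x_e/\hat x_e$. Constant terms and links with $\hat x_e=0$ contribute nothing to the sum in (5.2.1). So this sum is at most $(b-1)(l(x)-l(\hat x))^T(x-\hat x)\le(b-1)\Delta$, which proves the upper bound.

For the lower bound, choose $a\in(0,1)$ with $ba^{b+1}>C$. Send one unit of demand with band $1$ through $n$ stages in series. Each stage has two parallel links, with latencies $z^b$ and $(b+1)a^b$. If the first link carries $z$, the stage contributes

$$
\psi(z)=z^{b+1}+(1-z)(b+1)a^b .
$$

This function has its unique minimum at $a$, and $\psi(0)-\psi(a)=ba^{b+1}$. Choose $n$ with $n(\psi(1)-\psi(a))>C$.

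Take any link tolls and a PRUE under them. If no constant link is used, its total travel time exceeds $S(1)+C$. Otherwise, select a stage whose constant link is used, and move all flow of this stage to that link. The other link becomes cheaper by at most $1$, so the new flow is a BRUE. Its total travel time is at least $S(1)+ba^{b+1}>S(1)+C$. Since $\Delta=1$, the proof is complete. □

## 5.3 Multiplicative Indifference Band

We return to general convex latencies and consider the alternative band discussed in Eikenbroek (2016, Remark 4.1.1). Under link tolls $y\ge0$, a flow at level $1$ is a *$\theta$-BRUE* if every used path of commodity $k$ has travel time plus toll at most $(1+\theta)\lambda_k$. Recall that $tS(t)$ is the minimum total travel time at level $t$.

**Theorem 5.3.1 (Demand factor).** *Consider networks that satisfy Assumption 2. Let $\theta>0$, $\phi=\theta/(1+\theta)$, and*

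$$
t^+=1+\theta+2\sqrt{\theta(1+\theta)},\qquad t^-=1+2\sqrt\phi-\phi .
$$

*(i) In every network there are link tolls $y\ge0$ under which each $\theta$-BRUE has $s(x)\le t^+S(t^+)$.*

*(ii) If $1\le t<t^-$, there is a single-commodity network in which every $y\ge0$ admits a $\theta$-BRUE with $s(x)>tS(t)$.*

*(iii) If $1\le t<2$, there is a two-link network in which every $y\ge0$ that makes the system optimum at level $1$ a PRUE admits a $\theta$-BRUE with $s(x)>tS(t)$.*

Both $t^+$ and $t^-$ equal $1+2\sqrt\theta+O(\theta)$ as $\theta\to0$.

*Proof.* (i) Put $a=\sqrt{\theta(1+\theta)}$, $T=1+\theta+a$ and $\kappa=(1+\theta)/T$. Take $\hat x$, $m$ and $\hat y$ from Lemma 2.3.1 at level $T$. Write $R=\hat y^T\hat x$, so that $m^T\hat x=s(\hat x)+R$. We implement $y=\kappa\hat y$.

Let $(f,x)$ be a $\theta$-BRUE. Comparing it with the feasible link flow $\hat x/T$ gives

$$
s(x)+\kappa\hat y^Tx\le(1+\theta)\,(l(x)+\kappa\hat y)^T\hat x/T=\kappa\,l(x)^T\hat x+\kappa^2R .
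$$

Since $Tx$ is feasible at level $T$, Lemma 2.3.1 gives

$$
\hat y^Tx\ge\frac{s(\hat x)+R}{T}-l(\hat x)^Tx .
$$

By monotonicity, $l(x)^T\hat x+l(\hat x)^Tx\le s(x)+s(\hat x)$. The three inequalities combine to

$$
(1-\kappa)s(x)\le\frac\kappa T\big((T-1)s(\hat x)+\theta R\big).
$$

We have $1-\kappa=a/T$, $\kappa\theta=a^2/T$ and $\kappa(T-1)=a$. Therefore $s(x)\le s(\hat x)+aR/T$.

Now let $x'$ be a feasible link flow at level $t^+=T+a$. Scaling it to level $T$ shows that $m^Tx'\ge(t^+/T)\,m^T\hat x$. Hence

$$
s(x')\ge s(\hat x)+m^T(x'-\hat x)\ge s(\hat x)+\frac aT\big(s(\hat x)+R\big)\ge s(x).
$$

(ii) Suppose that every used path costs at least $L$ and exceeds the minimum cost by at most $\phi L$. Then the flow is a $\theta$-BRUE, because $1-\phi=1/(1+\theta)$. So Lemma 4.2.1 with $\epsilon=n\phi$ gives a $\theta$-BRUE with $s(x)\ge n(t^--1)-1$. For large $n$ this exceeds the bound (4.2.1) on $tS(t)$.

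(iii) Use Example 2.4.1 with $\epsilon\le\phi$. By the observation in (ii) with $L=1$, the flow $(0,1)$ is a $\theta$-BRUE. Its total travel time exceeds $1$. By (2.4.1), $tS(t)<1$ if $\epsilon$ is small enough. □

## 5.4 Synthesis

For polynomial latencies, the optimal loss is linear in the band with unrestricted link tolls and of square-root order with restricted tolls. For general convex latencies, a relative band $\theta$ requires a demand margin of about $2\sqrt\theta$.

# Chapter 6. Conclusions

We draw three conclusions.

- *(Robust pricing).* Any method for the classical pricing problem gives tolls with a worst-case guarantee, provided that the admissible set is closed under discounts. It suffices to run the method at a larger demand and to discount the result.
- *(Optimality).* The factor $1+1/\gamma$ is the best possible for general networks, and improving on it is NP-hard even where perfectly robust tolls exist.
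- *(Scenario analysis).* Two ordinary assignments bound the best and worst BRUE of any policy. The bounds depend on the bands only through their mean.

## 6.1 Discussion

We do not compute the exact robust optimum, which is NP-hard by Theorem 4.1.1. For general latencies, the guarantee refers to the design value at a larger demand. It is weak when the network is close to saturation. This is unavoidable: letting $\gamma\to0$ in Theorem 4.1.1 gives networks with $S(1)=0$ in which $w(\tau,1)/\Delta$ is arbitrarily large for all tolls. With restricted tolls, Step 2 is still a classical second-best problem. A heuristic may be used there, since (3.2.1) certifies whatever solution it returns.

## 6.2 Future Research

For a single commodity with link tolls, the optimal factor lies between $1/\gamma$ and $1+1/\gamma$, and its exact value is open. So is the exact demand factor between $t^-$ and $t^+$. Our argument relies on monotone latencies, and it would be of interest to find a counterpart for dynamic assignment, where monotonicity can fail.
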